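# Activation functions for neural network approximation on compactifications: an intrinsic characterization and the exact error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Single hidden layer networks are known to be uniformly dense for the continuous functions on the two-point compactification of $\mathbb R$ exactly when they can approximate some sigmoid. This article replaces that condition on the networks by a condition on the activation function $g$, which may be any function at all. Denseness holds if and only if no affine invariant extension of $f\mapsto f(+\infty)-f(-\infty)$, continuous on the bounded functions, assigns the value $0$ to $g$. When denseness fails, the distance from the networks to every monotone target is determined exactly. Both answers are made explicit for all bounded activation functions and for a large class of unbounded ones. The same condition decides, for every $n$, whether the networks reach the largest space of continuous functions on $[-\infty,+\infty]^n$ that any activation function can reach.

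*Keywords:* Activation functions; Compactification; Almost convergence; Hardy fields

## 1. Introduction

Over compact sets, single hidden layer feedforward (SLFF) networks based on a continuous activation function approximate all continuous functions precisely when the activation function is not a polynomial (Leshno et al., 1993). This test is applied to the activation function itself.

For uniform approximation over the whole line, the known test is of another kind. Take as targets the continuous functions with limits at $\pm\infty$. Stinchcombe (1999, Theorems 2.1 and 2.1′) showed that all of them can be approximated if and only if one of them with unequal limits can be. This exchanges one approximation problem for another. It does not say which activation functions pass, or by how much the others fail.

The answers are delicate. Consider smooth activation functions that vanish on the negative half-line. If the right tail is $1+\sin\sqrt x$, the networks are dense, although none of them is a sigmoid. If it is $1+\cos\sqrt x$, their distance from $\tanh$ is exactly $1/3$. The right tails $\log x$ and $\sqrt x+1$ give denseness. With the right tails $(\log x)^{3/2}$ and $\sqrt x$, no network is closer to $\tanh$ than the zero function is.

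Section 2 treats one dimension. Theorem 2.1 gives the characterization and the exact error for arbitrary activation functions. Theorem 2.2 evaluates them for all bounded activation functions, Theorem 2.3 applies this to oscillating tails, and Theorem 2.4 extends the evaluation to unbounded tails. Section 3 treats many dimensions, Section 4 compares the results with earlier work, and the proofs are collected in Section 5.

## 2. Approximation in one dimension

### 2.1. Definitions and notation

#### 2.1.1. Targets and networks

An **activation function** is any $g:\mathbb R\to\mathbb R$ that is not identically zero. The set $S_g^n$ of SLFF networks is the span of the functions $x\mapsto g(w\cdot x+b)$, $(w,b)\in\mathbb R^{n+1}$. It contains the constants. Distances and closures refer to the extended metric $d_\infty(f,\varphi)=\sup|f-\varphi|$.

The space $\vec C^n$ consists of the functions on $\mathbb R^n$ that extend continuously to $[-\infty,+\infty]^n$. For $f\in\vec C^1$, let $[f]=f(+\infty)-f(-\infty)$, and let $\operatorname{Var}f$ be the total variation. In Stinchcombe's terminology, $S$ is **outside dense** for $C$ if the closure of $S$ contains $C$, and **inside dense** if the closure of $S\cap C$ does.

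Let $\mathcal B$ be the Banach space of all bounded functions on $\mathbb R$. Write
$$\|f\|_*=\limsup_{|x|\to\infty}|f(x)|,\qquad f^\sharp(x)=f(x)-f(-x).$$
Unless stated otherwise, limits and the symbols $O$, $o$, $\sim$ refer to $x\to+\infty$.

#### 2.1.2. Generalized jumps and affine means

**Definition 2.1.** Let $E\supset\mathcal B$ be a vector space of functions on $\mathbb R$ that is stable under invertible affine changes of variable. A linear functional $J$ on such a space is a **generalized jump** if

1. $J(f(w\,\cdot+b))=\operatorname{sgn}(w)\,Jf$ for all $f\in E$, $w\ne0$ and $b\in\mathbb R$;
2. $J(\operatorname{sgn})=2$;
3. for some finite $K$, $|Jf|\le 2K\|f\|_*$ for all $f\in\mathcal B$.

The least such $K$ is written $\|J\|$.

These conditions imply $J(1)=0$, $\|J\|\ge1$, and $Jf=[f]$ for $f\in\vec C^1$. The **defect** of $g$ is
$$\delta(g)=\sup\{1/\|J\|:\ J\text{ is a generalized jump defined at }g,\ Jg=0\},$$
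with $\sup\emptyset=0$.

**Definition 2.2.** An **average** of $u\in\mathcal B$ is a function $N^{-1}\sum_{j=1}^Nu(w_jx+b_j)$ with all $w_j>0$. With $v$ ranging over the averages of $u$, the **lower and upper affine means** of $u$ are
$$\underline m(u)=\sup_v\,\liminf v(x),\qquad \overline m(u)=\inf_v\,\limsup v(x).$$
Put $I(u)=[\underline m(u),\overline m(u)]$.

Lemma B below shows that this interval is non-empty. It depends only on the values of $u$ near $+\infty$, and it is $\{L\}$ if $u\to L$. For a compact interval $I=[a,b]$, put
$$\omega(I)=\min_{t\in\mathbb R}\max_{y\in I}|ty-1|=\begin{cases}(b-a)/|a+b|&\text{if }0\notin I,\\ 1&\text{if }0\in I.\end{cases}$$

#### 2.1.3. Regular tails

A **Hardy field** is a field of germs at $+\infty$ of differentiable real functions that is closed under differentiation (Rosenlicht, 1983). Here it is always assumed to contain the constants, $\log x$, and all powers $x^\alpha$. The standard example consists of the germs built from $x$ and constants by arithmetic operations, $\exp$ and $\log$.

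Let $\mathcal P$ be the span of the germs $x^\alpha(\log x)^m$, with $\alpha\in\mathbb R$ and $m=0,1,2,\dots$. Let $\mathcal P_+$ be the span of those with $\alpha>0$.

**Definition 2.3.** A locally bounded $g$ has **regular tails** $G_+,G_-$ if
$$g(x)=G_+(x)+O(1),\qquad g(-x)=G_-(x)+O(1),\tag{1}$$
where $G_+,G_-$ lie in one Hardy field, grow at most polynomially, and have a non-trivial linear combination in $\mathcal P$. Put
$$u_k=G_+^{(k)}-(-1)^kG_-^{(k)},\qquad k\ge0.$$
The tails are **resonant** if
$$u_k-p\sim c(\log x)^m\tag{2}$$
for some $p\in\mathcal P_+$, some $c\neq0$, and some integers $k,m\ge0$ with $k+m\ge1$.

The condition on a linear combination holds if $G_-=0$, as for rectifiers, if $G_+=\pm G_-$, or if either germ is in $\mathcal P$. The bounded remainders in (1) are arbitrary. In particular, every bounded function has the regular tails $0,0$.

### 2.2. Results in one dimension

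#### 2.2.1. Characterization

**Theorem 2.1.** *Let $g$ be any activation function. Then $S_g^1$ is outside dense for $\vec C^1$ if and only if no generalized jump takes the value $0$ at $g$. More precisely, every $f\in\vec C^1$ of bounded variation satisfies*
$$\tfrac12\delta(g)\,|[f]|\ \le\ d_\infty(f,S_g^1)\ \le\ \tfrac12\delta(g)\operatorname{Var}f.\tag{3}$$
*The bounds coincide for monotone $f$. In particular, $\delta(g)=d_\infty(\tanh,S_g^1)$.*

There are two ways to pass this test. At $g(x)=x_+=\max(x,0)$ no generalized jump is defined, because it would have to give $g(x+1)-g(x)$ both of the values $0$ and $1$. At $g(x)=e^x+\tanh x$ the only possible value is $2$, because translation invariance forces $J(e^x)=0$.

#### 2.2.2. Bounded activation functions

**Theorem 2.2.** *If $g$ is bounded, then $\delta(g)=\omega(I(g^\sharp))$. Hence $S_g^1$ is outside dense for $\vec C^1$ if and only if the lower and upper affine means of $g(x)-g(-x)$ are equal and different from zero.*

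Thus the classical sufficient condition, unequal limits at the two ends, becomes necessary once the difference of the limits is understood as an affine mean. The next result computes these means for oscillating tails.

**Theorem 2.3.** *Let $P$ be a continuous periodic, or Bohr almost periodic, function with mean value $\bar P$, and let $\alpha>0$. Suppose that $g$ is bounded and $g^\sharp(x)=P(x^\alpha)+o(1)$. If $\alpha$ is an integer, then $I(g^\sharp)=\{\bar P\}$. Otherwise $I(g^\sharp)$ is the interval with endpoints $\bar P$ and $P(0)$.*

For bounded $g$ vanishing on the negative half-line, the right tails
$$1+\sin\sqrt x,\qquad 1+\cos\sqrt x,\qquad 1-\cos\sqrt x,\qquad 1-\cos x^2$$
have defects $0$, $1/3$, $1$ and $0$. All four have Cesàro limit $1$, so ordinary averaging cannot replace the affine means.

**Corollary 2.3.1.** *There is a bounded, smooth, Lipschitz $g$ for which $S_g^1$ is outside dense but not inside dense for $\vec C^1$.*

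#### 2.2.3. Unbounded activation functions

**Theorem 2.4.** *Suppose that $g$ has regular tails.*

*(a) If the tails are resonant, then $\delta(g)=0$.*

*(b) If they are not resonant and $g^\sharp-p=O(1)$ for some $p\in\mathcal P_+$, then $\delta(g)=\omega(I(g^\sharp-p))$.*

*(c) In every other case, $\delta(g)=1$.*

*If, in addition, $g$ is continuous and both remainders in (1) converge, then $\delta(g)\in\{0,1\}$, and $S_g^1$ is inside dense for $\vec C^1$ if and only if $\delta(g)=0$.*

The ReLU, softplus, GELU and SiLU activations fall under (a) with $k=1$, $m=0$, and remain there after any bounded function is added. Here are further instances, with $\alpha>0$. In each, the defect is $1$ whenever denseness fails.

| $g(x)$ | Inside (equivalently, outside) dense |
|---|---|
| $x_+^\alpha$ | exactly when $\alpha$ is an integer |
| $\lvert x\rvert^\alpha$ | exactly when $\alpha$ is an odd integer |
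| $(\log(1+x_+))^\alpha$ | exactly when $\alpha$ is an integer |
| $\operatorname{arsinh}x$ | yes |
| $\log(1+x^2)$ | no |
| $\sqrt{x_+}+\tanh x$ | yes |
| $\sqrt{\log(1+x_+)}+\tanh x$ | no |

The condition on a linear combination in Definition 2.3 cannot be dropped. Suppose that, for large $x$,
$$g(-x)=x\sqrt{\log x},\qquad g(x)=(x+2)\sqrt{\log x}+1.$$
Neither (2) nor the boundedness condition in (b) holds. Yet $g(x-1)-g(-x-1)\to1$, so a continuous $g$ with these tails has defect $0$.

## 3. Approximation in many dimensions

### 3.1. Definitions and notation

For $f\in\vec C^n$, the jump in the $i$th coordinate is the function
$$[f]_i(x)=\lim_{t\to\infty}\big(f(x+te_i)-f(x-te_i)\big).$$
Let $V^n$ consist of the $f\in\vec C^n$ for which every $[f]_i$ is constant, and $V_0^n$ of those for which every $[f]_i$ is zero. Thus $V^1=\vec C^1$. Let $W_g^n$ be the intersection of $\vec C^n$ with the closure of $S_g^n$. As usual, $C_0(\mathbb R^n)$ is the space of continuous functions vanishing at infinity.

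### 3.2. Results in many dimensions

**Theorem 3.1.** *Let $g$ be any activation function and let $n\ge1$.*

*(a) $W_g^n\subset V^n$, with equality if and only if $\delta(g)=0$.*

*(b) Suppose $\delta(g)>0$. If $W_g^1\cap C_0(\mathbb R)\ne\{0\}$, then $W_g^n=V_0^n$. Otherwise $W_g^n$ consists of the constants.*

*(c) For $f\in V^n$,*
$$d_\infty(f,S_g^n)\ge\tfrac12\delta(g)\sum_{i=1}^n|[f]_i|,$$
*with equality whenever $W_g^1\cap C_0(\mathbb R)\neq\{0\}$.*

So for $n\ge2$, no activation function, however irregular or fast growing, gives outside denseness for $\vec C^n$. Those that reach the largest possible space are exactly the ones identified in Section 2.

## 4. Earlier work and what is new

Uniform approximation over the whole space by sigmoidal networks was studied by Ito (1992) and Chen et al. (1995). The latter proved outside denseness for $\vec C^1$ when $g$ is bounded and has unequal limits. Huang and Babri (1998) observed that this hypothesis is not necessary. Stinchcombe (1999) gave the characterizations recalled in the Introduction, and notes that Huang and Babri also proved the outside version. Differences of unbounded activation functions were used by Hornik et al. (1990) and Mhaskar and Micchelli (1992), so the positive conclusion for ReLU and its integer powers is not new.

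The closest later work is van Nuland (2024). He studies the uniform closures of shallow and deep networks when $g$ is continuous with finite limits at both ends, and shows that one sigmoidal hidden layer is weaker than two when $n\ge2$. For arbitrary $g$, his Theorem 3.7 gives
$$W_g^1\cap C_0(\mathbb R)\ne\{0\}\ \Longrightarrow\ C_0(\mathbb R^n)\subset W_g^n\ \text{ for all }n,\tag{4}$$
which is used below. Like Stinchcombe's, this hypothesis concerns the closure of the networks. It holds for every entry of the table above, so it does not detect the distinctions made there. Results in weighted norms (Cuchiero et al., 2023; Neufeld and Schmocker, 2024) discount the behavior at infinity that matters here.

The contributions of this article are the criterion on $g$, the exact errors, their evaluation in Theorems 2.2–2.4, and the validity of Theorem 3.1 for every $g$. Several tools are borrowed:

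- The use of duality follows Cybenko (1989) and Stinchcombe (1999), and building targets from steep steps follows Chen et al. (1995).
- Invariant extension of functionals under solvable groups goes back to Agnew and Morse (1938).
- Equality of the two affine means is the affine version of Lorentz's (1948) almost convergence, and Lemma B is a standard type of fact about invariant means (Day, 1957). For dilation invariant Banach limits, see Semenov et al. (2019).
- Separating ridge functions by differences is a standard device (Pinkus, 2015).

Three limits of the results should be stated. Outside the class of regular tails, Theorem 2.1 is a dual criterion and is not reduced to an asymptotic test. Inside denseness is made explicit only under the last hypothesis of Theorem 2.4. Finally, no intrinsic form of the hypothesis in (4) is obtained.

## 5. Proofs

An affine map $a(x)=wx+b$, $w\neq0$, acts on the dual space $\mathcal B^*$ by $(a\lambda)(f)=\operatorname{sgn}(w)\lambda(f\circ a)$.

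**Lemma A.** *Let $\Gamma$ be the group of all invertible affine maps, or of all increasing ones. Every non-empty, convex, weak\*-compact, $\Gamma$-invariant subset of $\mathcal B^*$ contains a point fixed by $\Gamma$.*

**Proof of Lemma A.** By the Markov–Kakutani theorem, commuting continuous affine self-maps of a non-empty compact convex set have a common fixed point. Apply this to the translations. They form a normal subgroup, so their fixed points form another non-empty, compact, convex, $\Gamma$-invariant set. Apply the theorem on that set to the maps $x\mapsto wx$ in $\Gamma$. ∎

**Proof of Theorem 2.1.** The first step is the identity
$$\delta(g)=d:=\inf\{\|\varphi-\operatorname{sgn}\|_*:\ \varphi\in S_g^1\cap\mathcal B\}.\tag{5}$$
If $Jg=0$, then $J$ vanishes on $S_g^1$. For $\varphi\in S_g^1\cap\mathcal B$ and $f\in\vec C^1$, it follows that
$$2=J(\operatorname{sgn}-\varphi)\le2\|J\|\,\|\varphi-\operatorname{sgn}\|_*,\qquad |[f]|=|J(f-\varphi)|\le2\|J\|\,d_\infty(f,\varphi).$$
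This gives $\delta(g)\le d$. Since unbounded networks are infinitely far from $f$, it also gives the left inequality in (3).

Suppose $d>0$. By the Hahn–Banach theorem there is a linear $\lambda$ on $\mathcal B$ with
$$|\lambda(\cdot)|\le\|\cdot\|_*,\qquad \lambda=0\text{ on }S_g^1\cap\mathcal B,\qquad\lambda(\operatorname{sgn})=d.$$
The set of such $\lambda$ is convex and weak\*-compact. Invertible affine maps preserve $\|\cdot\|_*$ and $S_g^1\cap\mathcal B$, and $\operatorname{sgn}(wx+b)=\operatorname{sgn}(w)\operatorname{sgn}(x)$ for large $|x|$. So the set is invariant, and Lemma A provides a fixed $\lambda$ in it. On $S_g^1+\mathcal B$ define
$$J(\varphi+\beta)=2\lambda(\beta)/d,\qquad\varphi\in S_g^1,\ \beta\in\mathcal B.$$
This is a well defined generalized jump with $Jg=0$ and $\|J\|\le1/d$. Hence (5) holds.

For the right inequality in (3), fix $\varepsilon>0$. Choose $\varphi\in S_g^1\cap\mathcal B$ and $R$ such that $|\varphi-\operatorname{sgn}|\le d+\varepsilon$ outside $[-R,R]$, and let $C=d_\infty(\varphi,\operatorname{sgn})$. Given $\eta>0$, choose
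$$-\infty=t_0<t_1<\dots<t_{N+1}=+\infty$$
so that $f$ oscillates by at most $\eta$ on each $[t_i,t_{i+1}]$. Put $c_i=(f(t_i)-f(t_{i-1}))/2$. The step function
$$f(-\infty)+\sum_{i=1}^Nc_i\big(1+\operatorname{sgn}(x-t_i)\big)$$
is within $\eta$ of $f$. Replace $\operatorname{sgn}(x-t_i)$ by $\varphi(w(x-t_i))$, with $w$ so large that the intervals $|x-t_i|\le R/w$ are disjoint. Each $x$ lies in at most one of them, and $|c_i|\le\eta/2$. The resulting network is therefore within
$$\eta+\tfrac12(d+\varepsilon)\operatorname{Var}f+\tfrac12C\eta$$
of $f$. Let $\eta\to0$ and then $\varepsilon\to0$.

Functions of bounded variation are dense in $\vec C^1$, so outside denseness is equivalent to $\delta(g)=0$. By definition, this means that no generalized jump vanishes at $g$. ∎

Let $\mathcal L$ be the set of linear functionals $\lambda$ on $\mathcal B$ with $\lambda(u)\le\limsup u$ for all $u$. It is convex, weak\*-compact, and invariant under increasing affine maps. Call a member fixed by all these maps an **affine Banach limit**. The letter $M$ always denotes one. It may be applied to any function that is bounded near $+\infty$.

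**Lemma B.** *For $u\in\mathcal B$, the set of values $Mu$ is non-empty and equals $I(u)$.*

**Proof of Lemma B.** Each average $v$ of $u$ has $Mu=Mv\le\limsup v$, so $Mu\le\overline m(u)$.

Let $U$ be the convex hull of the functions $u(wx+b)$, $w>0$. The averages are dense in $U$. The Mazur–Orlicz form of the Hahn–Banach theorem says that a sublinear functional dominates a linear one having the same infimum on a given convex set. Hence
$$\{\lambda\in\mathcal L:\ \lambda\ge\overline m(u)\text{ on }U\}$$
is non-empty. By Lemma A it contains some $M$, so the value $\overline m(u)$ is attained. Apply the same argument to $-u$, and use the convexity of the set of affine Banach limits. ∎

Two elementary facts will be used repeatedly. First, as $\varphi$ ranges over $S_g^1$, $\varphi^\sharp$ ranges over the networks
$$\varphi^\sharp(x)=\sum_jc_j\big(g(w_jx+b_j)-g(-w_jx+b_j)\big),\qquad w_j>0.\tag{6}$$
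Second, for bounded $\varphi$ and every $M$,
$$\|\varphi-\operatorname{sgn}\|_*\ge\big|\tfrac12M\varphi^\sharp-1\big|.\tag{7}$$

**Proof of Theorem 2.2.** Put $I=I(g^\sharp)$. By (6), $M\varphi^\sharp=(\sum_jc_j)Mg^\sharp$. Then (5), (7) and Lemma B give $\delta(g)\ge\omega(I)$.

For the converse, let $v$ be any average of the odd network $g^\sharp$. By Lemma B, $I(v)=I$ and $I(v(-\,\cdot))=-I$. Further averaging cannot raise an upper limit or reduce a lower limit at either end of the line. Also, the averages of $v(-\,\cdot)$ are exactly the reflections of the averages of $v$.

Given $\varepsilon>0$, average four times in succession, once for each of the four upper and lower limits. This produces a bounded network $v$ whose limit points are within $\varepsilon$ of $I$ at $+\infty$, and within $\varepsilon$ of $-I$ at $-\infty$. For every $t$,
$$\|tv-\operatorname{sgn}\|_*\le\max_{y\in I}|ty-1|+|t|\varepsilon.$$
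Now (5) gives $\delta(g)\le\omega(I)$. ∎

**Proof of Theorem 2.3.** Extend the functionals complex linearly, and put $z=M(e^{ix^\alpha})$. Dilation invariance gives $M(e^{isx^\alpha})=z$ for every $s>0$.

The sums $\sum_{j\le N}j^{-1}\sin jy$ are bounded uniformly in $N$ and $y$. Setting $y=x^\alpha$ and applying $M$ shows that $\operatorname{Im}z=0$. The Fejér kernel $1+2\sum_{j=1}^{N-1}(1-j/N)\cos jy$ is non-negative, so $1+(N-1)z\ge0$ for all $N$. Thus $z\in[0,1]$. Uniform approximation of $P$ by trigonometric polynomials now gives
$$Mg^\sharp=(1-z)\bar P+zP(0).$$
By Lemma B, it remains to find the possible values of $z$.

Let $\alpha$ be an integer. By Weyl (1916), for irrational $\gamma$,
$$N^{-1}\sum_{j=1}^N\exp\big(2\pi i(\gamma j^\alpha+q(j))\big)\to0\qquad(N\to\infty),$$
uniformly over real polynomials $q$ of degree less than $\alpha$. With $\gamma=1/(2\pi)$, this shows that $N^{-1}\sum_je^{i(x+j)^\alpha}\to0$ uniformly in $x$. Hence $z=0$.

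Now let $\alpha$ not be an integer, and let $\Phi$ be the real span of the powers $x^{\alpha-j}$ for integers $0\le j<\alpha$. For $w>0$, $(wx+b)^\alpha$ differs by $o(1)$ from a member of $\Phi$. If $0\ne\phi\in\Phi$ has leading exponent $\gamma>0$, then for large $X$ the derivative $\phi'$ is monotone and of size $X^{\gamma-1}$ on $[X,2X]$. Integration by parts gives
$$\frac1X\int_X^{2X}e^{i\phi(x)}\,dx=O(X^{-\gamma}).\tag{8}$$

For $\zeta\in\{0,1\}$, let $\mathcal L_\zeta$ consist of the $\lambda\in\mathcal L$ taking the value $\zeta$ at every $e^{i(wx+b)^\alpha}$, $w>0$. These sets are convex, compact, and invariant under increasing affine maps. It suffices to show that both are non-empty, since Lemma A and convexity then produce every $z\in[0,1]$.

By (8), the mean over $[X,2X]$ tends to zero on the span of the real and imaginary parts of these exponentials. So the zero functional on this span is dominated by $\limsup$, and a Hahn–Banach extension belongs to $\mathcal L_0$.

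Next take $\phi_1,\dots,\phi_r\in\Phi$, and let $x$ be uniformly distributed on $[X,2X]$. By (8), the Fourier coefficients of the distribution of $(\phi_l(x))_l$ modulo $2\pi$ converge to the indicator of the subgroup
$$\Big\{\nu\in\mathbb Z^r:\ \sum_l\nu_l\phi_l\equiv0\Big\}.$$
The distributions therefore converge weakly to Haar measure on its annihilator, which gives positive mass to every neighborhood of $0$. So there are arbitrarily large $x$ at which all $e^{i\phi_l(x)}$ are as close to $1$ as desired. These points, indexed by the finite set, the tolerance and the lower bound on $x$, form a net. Any weak\* cluster point of the corresponding point evaluations belongs to $\mathcal L_1$. ∎

**Proof of Corollary 2.3.1.** Take a smooth $g$ equal to $0$ on $(-\infty,0]$ and to $1+\sin\sqrt x$ on $[1,\infty)$. Theorems 2.2 and 2.3 give outside denseness. By (6), every network satisfies
$$\varphi^\sharp(x)=\sum_wc_w\big(1+\sin(\sqrt w\sqrt x)\big)+o(1),$$
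where the sum is over finitely many distinct $w>0$. A trigonometric polynomial that converges at infinity is constant. Thus $\varphi\in\vec C^1$ forces every $c_w=0$, and then $[\varphi]=0$. Such networks cannot approximate $\tanh$. ∎

The proof of Theorem 2.4 needs some calculus in the Hardy field $H$ containing $G_\pm$. Every element of $H$ is eventually monotone, so it has a limit in $[-\infty,+\infty]$. Let $\theta=x\,d/dx$. For non-zero $u\in H$ of at most polynomial growth, l'Hôpital's rule gives
$$\operatorname{ord}u:=\lim\frac{\theta u}{u}=\lim\frac{\log|u|}{\log x}\in[-\infty,\infty).$$
Put $\operatorname{ord}0=-\infty$. If the order is finite, integration of $\theta u/u$ shows that $u(wx)/u(x)\to w^{\operatorname{ord}u}$, locally uniformly in $w>0$. In all cases $\operatorname{ord}u'\le\operatorname{ord}u-1$. This is immediate for finite order, and follows for order $-\infty$ by considering $u+x^{-N}$.

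Let $D_wu(x)=u(wx)$. A **dilation operator** is a finite sum $A=\sum_jc_jD_{w_j}$ with $w_j>0$. Its symbol $\hat A(z)=\sum_jc_jw_j^z$ is entire, and is not identically zero if $A\ne0$. For a polynomial $q$, Taylor's formula gives
$$A\big(x^\alpha q(\log x)\big)=x^\alpha\sum_{i\ge0}\frac{\hat A^{(i)}(\alpha)}{i!}\,q^{(i)}(\log x).\tag{9}$$
Suppose that $\hat A$ vanishes to order exactly $m\ge0$ at $\alpha$. By (9), $A$ maps $x^\alpha\mathbb R[\log x]$ onto itself and annihilates the elements with $\deg q<m$.

**Lemma C.** *Let $\hat A$ vanish to order exactly $m$ at $\alpha\in\mathbb R$. Let $u\in H$ have order at most $\alpha$, and put $v=(\theta-\alpha)^mu$.*

*(a) If $\operatorname{ord}v=\alpha$, then $Au\sim\hat A^{(m)}(\alpha)\,v/m!$.*

*(b) If $\operatorname{ord}v<\alpha$, then $Au=o(x^\alpha)$, and $u=x^\alpha q(\log x)+\tilde u$ with $\deg q<m$ and $\operatorname{ord}\tilde u<\alpha$.*

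**Proof of Lemma C.** Put $Y(s)=e^{-\alpha s}u(e^s)$ and $t_j=\log w_j$. Then $Y^{(m)}(s)=e^{-\alpha s}v(e^s)$. The moments $\sum_jc_jw_j^\alpha t_j^i=\hat A^{(i)}(\alpha)$ vanish for $i<m$. By Taylor's theorem,
$$e^{-\alpha s}(Au)(e^s)=\sum_jc_jw_j^\alpha Y(s+t_j)=\frac1{m!}\sum_jc_jw_j^\alpha t_j^m\,Y^{(m)}(s+\xi_j),$$
where $|\xi_j|\le|t_j|$. In case (a), $Y^{(m)}(s+\xi)/Y^{(m)}(s)\to1$ locally uniformly in $\xi$, which proves the claim. In case (b), $Y^{(m)}(s)=O(e^{-\eta s})$ for some $\eta>0$, so $Au=o(x^\alpha)$. Integrating $m$ times from infinity shows that $Y$ is a polynomial of degree less than $m$ plus $O(e^{-\eta s})$. ∎

**Lemma D.** *Suppose that the tails are not resonant, that $A_0,\dots,A_N$ are dilation operators, and that $F=\sum_kA_ku_k=O(1)$. If $\hat A_0(0)=0$, then $F\to0$. If $\hat A_0(0)\ne0$, then $u_0=p+L+o(1)$ for some $p\in\mathcal P_+$ and $L\in\mathbb R$, and $F\to\hat A_0(0)L$.*

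**Proof of Lemma D.** Call a germ *slow* if it is $O(x^\varepsilon)$ for every $\varepsilon>0$. The only slow element of $\mathcal P_+$ is $0$.

By Definition 2.3, one of $G_\pm$, call it $h$, has the property that both are multiples of $h$ modulo $\mathcal P$. Hence $u_k\in a_kh^{(k)}+\mathcal P$ for some numbers $a_k$. Let $\kappa$ be the least $k$ with $a_kA_k\ne0$. If there is none, omit Step 1 and all later references to $\kappa$.

*Step 1: $h^{(\kappa)}$ is the sum of an element of $\mathcal P$ and a germ of order at most $0$.*

Define
$$Tv=\sum_{k\ge\kappa}a_kA_k\big(v^{(k-\kappa)}\big)=Av+T_1v,\qquad A=a_\kappa A_\kappa.$$
If $v\in H$ has order at most $\alpha$, then $T_1v=O(x^{\alpha-1+\varepsilon})$ for every $\varepsilon>0$. Both $A$ and $T_1$ preserve $\mathcal P$. Moreover,
$$\text{for each }p\in\mathcal P\text{ there is }\tilde p\in\mathcal P\text{ with }\operatorname{ord}\tilde p\le\operatorname{ord}p\text{ and }T\tilde p-p\text{ slow}.\tag{10}$$
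Indeed, (9) gives a solution of $Ap_1=p$ with $\operatorname{ord}p_1\le\operatorname{ord}p$. The residual $p-Tp_1=-T_1p_1$ has order at most $\operatorname{ord}p-1$, so finitely many repetitions prove (10).

Since $F$ is bounded, $Th^{(\kappa)}\in\mathcal P+O(1)$. By (10) there is $v\in h^{(\kappa)}+\mathcal P$ with $Tv$ slow.

Suppose that $\alpha=\operatorname{ord}v>0$. Then $Av=Tv-T_1v=O(x^{\alpha'})$ for some $\alpha'<\alpha$. This excludes case (a) of Lemma C, applied to $A$ and $v$. Therefore
$$v=x^\alpha q(\log x)+\tilde v,\qquad\operatorname{ord}\tilde v<\alpha,$$
where $\deg q$ is less than the order of vanishing of $\hat A$ at $\alpha$. Since $q\ne0$, $\hat A(\alpha)=0$. Also $A$ annihilates $x^\alpha q(\log x)$, so the image of this germ under $T$ has order at most $\alpha-1$. By (10), that image differs by a slow germ from $T\tilde p$ for some $\tilde p\in\mathcal P$ of order at most $\alpha-1$.

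It follows that $\tilde v+\tilde p$ lies in $h^{(\kappa)}+\mathcal P$, has a slow image under $T$, and has order less than $\alpha$. Replace $v$ by it and repeat. The positive orders that occur are strictly decreasing zeros of $\hat A$, which has only finitely many zeros in a bounded interval. The process therefore ends with $\operatorname{ord}v\le0$.

*Step 2: evaluation of the limit.*

Consider the indices $k$ with $A_k\ne0$. For $k<\kappa$, $u_k\in\mathcal P$. For $k>\kappa$, Step 1 gives $u_k\in\mathcal P+o(1)$. Thus
$$u_k=p_k+r_k,\qquad p_k\in\mathcal P_+,\quad r_k\in H,\quad\operatorname{ord}r_k\le0,$$
and for $k\ne\kappa$, $r_k$ is a polynomial in $\log x$ plus $o(1)$. The germ $\sum_kA_kp_k\in\mathcal P_+$ is slow, hence zero. So $F=\sum_kA_kr_k$.

For $k\ne\kappa$, non-resonance implies that $r_k\to0$ if $k\ge1$, and that $r_k$ has a finite limit $L$ if $k=0$. The corresponding terms of $F$ tend to $0$ and $\hat A_0(0)L$, respectively. Consequently $A_\kappa r_\kappa$ is bounded.

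Let $m$ be the order of vanishing of $\hat A_\kappa$ at $0$. In either case of Lemma C with $\alpha=0$, $\theta^mr_\kappa$ has a finite limit $c$, and
$$A_\kappa r_\kappa\to c\,\hat A_\kappa^{(m)}(0)/m!.$$
If $c\ne0$, integration gives $r_\kappa\sim c(\log x)^m/m!$. Hence non-resonance forces $c=0$ when $\kappa+m\ge1$. When $\kappa=m=0$, we have $r_0\to c$ and $A_0r_0\to\hat A_0(0)c$, so take $L=c$. Adding the limits proves the lemma. ∎

**Proof of Theorem 2.4.** Let $\beta_\pm$ be the remainders in (1), and put $\beta=\beta_+-\beta_-$. Take any integer $N\ge0$ exceeding the orders of $G_\pm$. Since $G_\pm^{(N+1)}\to0$, Taylor's theorem turns (6) into
$$\varphi^\sharp(x)=F(x)+\sum_jc_j\big(\beta_+(w_jx+b_j)-\beta_-(w_jx-b_j)\big)+o(1),\tag{11}$$
where
$$F=\sum_{k=0}^NA_ku_k,\qquad A_k=\sum_j\frac{c_jb_j^k}{k!}D_{w_j}.$$
Every list $A_0,\dots,A_N$ of dilation operators arises in this way: for each dilation, use the biases $0,\dots,N$ and solve a Vandermonde system.

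The network $\varphi^\sharp$ is odd and locally bounded, so it is bounded exactly when $F=O(1)$. If $F\to\ell$, then
$$M\varphi^\sharp=\ell+\hat A_0(0)\,M\beta\qquad\text{for every }M.\tag{12}$$
Also, a bounded odd network $\psi$ satisfies
$$\delta(g)\le\omega(I(\psi)).\tag{13}$$
This is trivial for $\psi=0$. Otherwise it follows from $S_\psi^1\subset S_g^1$, identity (5), and Theorem 2.2, because $\psi^\sharp=2\psi$ and $\omega$ is unchanged by non-zero scaling.

For $p\in\mathcal P_+$, let $Q_p=\prod_\alpha(D_2-2^\alpha)^\nu$. Here $\alpha$ ranges over the exponents of $x$ in $p$, and $\nu$ exceeds every power of $\log x$ in $p$. Then $Q_pp=0$ and $\hat Q_p(0)\ne0$.

(a) Take $k,m,p,c$ as in (2), and take $N\ge k$. Put $A_k=(D_2-1)^mQ_p$ and let all other operators be zero. The symbol $\hat A_k$ vanishes to order exactly $m$ at $0$. The germ $\theta^m(u_k-p)$ has a limit, which by integration must be $m!\,c$. Lemma C(a) gives $F\to\ell\ne0$. Since $k+m\ge1$, $\hat A_0(0)=0$. By (12), $I(\varphi^\sharp)=\{\ell\}$, and (13) gives $\delta(g)=0$.

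(b) Put $\rho=g^\sharp-p$. The germ $u_0-p=\rho-\beta$ is bounded and lies in $H$, so it has a finite limit $L$, and $M\rho=L+M\beta$. The pair $(p,L)$ is uniquely determined by $u_0$. By Lemma D and (12), whenever $\varphi^\sharp$ is bounded,
$$M\varphi^\sharp=\hat A_0(0)\,M\rho\qquad\text{for every }M.$$
With (5), (7) and Lemma B, this gives $\delta(g)\ge\omega(I(\rho))$. Taking $A_0=Q_p$ and all other operators zero gives a bounded $\varphi^\sharp$ with $\hat A_0(0)\ne0$. The reverse inequality then follows from (13).

(c) Here $u_0-p$ is unbounded for every $p\in\mathcal P_+$. By Lemma D, every bounded network has $\hat A_0(0)=0$ and $F\to0$. So $M\varphi^\sharp=0$, and (5) and (7) give $\delta(g)=1$.

Finally, suppose that $g$ is continuous and that $\beta_\pm$ converge. In (b), $\rho$ then converges, so $\delta(g)\in\{0,1\}$ in all cases. If $\delta(g)=0$, then (11) shows that the continuous odd network $\psi=\varphi^\sharp$ constructed in (a) or (b) has a finite non-zero limit. Thus $S_\psi^1\subset S_g^1\cap\vec C^1$, and Theorem 2.2 applied to $\psi$ gives inside denseness. Conversely, inside denseness implies outside denseness, hence $\delta(g)=0$. ∎

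**Proof of Theorem 3.1.** The main point is the inclusion $W_g^n\subset V^n$ for $n\ge2$. Fix $i$ and $M$. For bounded $\varphi$ on $\mathbb R^n$, define
$$Z\varphi(x)=M\big(t\mapsto\varphi(x+te_i)-\varphi(x-te_i)\big).$$
The operator $Z$ is linear, commutes with translations, and has norm at most $2$. On $\vec C^n$ it is $f\mapsto[f]_i$. It sends a bounded ridge function $u(v\cdot x)$ to the constant $\operatorname{sgn}(v\cdot e_i)\,Mu^\sharp$.

Let $\varphi\in S_g^n$ be bounded. Write
$$\varphi(x)=\sum_{l=1}^r\varphi_l(v_l\cdot x),$$
with the $v_l$ non-zero and pairwise non-parallel. The $\varphi_l$ need not be bounded. Let $\Delta_yf=f(\cdot+y)-f$. Fix $l$, and for $j\ne l$ choose $y_j$ with $v_j\cdot y_j=0$ and $v_l\cdot y_j=1$. For all real $s_j$,
$$\Big(\prod_{j\ne l}\Delta_{s_jy_j}\Big)\varphi(x)=\Big(\prod_{j\ne l}\Delta_{s_j}\varphi_l\Big)(v_l\cdot x).$$
So every $(r-1)$-fold difference of every $\varphi_l$ is bounded. Every $(r-1)$-fold difference of $\varphi$ is therefore a sum of bounded ridge functions, and $Z$ sends it to a constant.

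Consequently all $r$-fold differences of $Z\varphi$ vanish. For each $x$, the sequence $k\mapsto Z\varphi(kx)$ is then a bounded polynomial on the integers, so $Z\varphi(x)=Z\varphi(0)$. If $f\in W_g^n$, it follows that $[f]_i=Zf$ is a uniform limit of constants. Hence $f\in V^n$.

Next suppose that $W_g^1\cap C_0(\mathbb R)\neq\{0\}$. The members of $V_0^n$ agree on opposite faces of $[-\infty,+\infty]^n$, so they are the continuous functions on the product of $n$ one-point compactifications of $\mathbb R$. By the Stone–Weierstrass theorem, $V_0^n$ is the closed span of the constants and the $C_0$ functions of subsets of the coordinates. By (4), $V_0^n\subset W_g^n$.

Every $f\in V^n$ can be written as
$$f=f_0+\tfrac12\sum_i[f]_i\tanh x_i,\qquad f_0\in V_0^n.$$
Under the hypothesis just made, Theorem 2.1 therefore gives $d_\infty(f,S_g^n)\le\frac12\delta(g)\sum_i|[f]_i|$.

For the reverse inequality, which needs no hypothesis, choose $\sigma\in\{\pm1\}^n$ with $\sigma_i[f]_i=|[f]_i|$. Since $f_0$ has the same value at all corners of the cube, $t\mapsto f(t\sigma)$ has jump $\sum_i|[f]_i|$. Networks restrict to networks on this line, so the left inequality in (3), whose proof did not use bounded variation, gives the bound. This proves (c). Part (a) follows, because $\delta(g)=0$ implies $W_g^1=\vec C^1$.

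If $\delta(g)>0$, then (c) gives $W_g^n\subset V_0^n$, with equality when $W_g^1\cap C_0(\mathbb R)\ne\{0\}$. Finally, a non-constant $f\in W_g^n$ is non-constant on some line parallel to a coordinate axis. Subtracting its common limit at the two ends of that line gives a non-zero element of $W_g^1\cap C_0(\mathbb R)$. This proves (b). ∎
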